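# Sure Screening of High-Order Interactions for Smoothed Binary Features With Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

Without a marginal signal condition, the known general methods for finding interactions of order $s$ among $p$ features take time $p^{\Omega(s)}$. We study binary features that are drawn from an arbitrary joint distribution and then subjected to independent noise, with random rates that are drawn once. The response may depend arbitrarily on the noisy features and on hidden confounders. We propose a procedure whose output contains, with high probability over the rates and the sample, every interaction of order at most $s$ with average effect at least $a$. The size of the output is bounded independently of $p$. For fixed $s$, $a$, noise level, and confidence, the procedure needs $O(\log p)$ observations and $p$ lasso fits. For a fixed noise level, $s=O(\log p)$, and polynomially small $a$, a block version runs in time $p^{O(\sqrt s)}$. We further show that decision trees of polynomial size can be learned in time $p^{O(\sqrt{\log p\log\log p})}$ in the smoothed model for arbitrary distributions proposed by Kalai and Teng (2008). Whether polynomial time is possible remains open.

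KEY WORDS: Decision tree; Hidden confounding; Interaction screening; Screening consistency; Smoothed analysis.

## 1. INTRODUCTION

Feature screening, introduced by Fan and Lv (2008), replaces a very large set of predictors by a short list that should contain the important ones. For categorical data, Huang, Li, and Wang (2014) ranked the features by Pearson's chi-square statistic and looked for pairwise interactions among the survivors. Other model-free marginal procedures were given by Li, Zhong, and Zhu (2012), Cui, Li, and Zhong (2015), and Zhang (2026). Such procedures need every important feature to be marginally associated with the response. They give a short list only if few other features are so associated. Wang (2012), Cho and Fryzlewicz (2012), and Wang and Leng (2016) relaxed these requirements in linear models, under conditions on the design. The interaction screening methods of Hao and Zhang (2014), Fan et al. (2015), and Thanei, Meinshausen, and Shah (2018) are designed for pairs.

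The keyword classification problem of Huang, Li, and Wang (2014) shows why more is wanted. Each feature indicates one Chinese character, but a class is signaled by a phrase of several characters. Characters also occur together because of topics that are not observed. One would therefore like to screen interactions of any order without assumptions on the dependence. In the worst case this appears to be out of reach. If the response is the parity of $s$ independent fair bits, statistical query algorithms need $p^{\Omega(s)}$ steps (Blum et al. 1994). The fastest known algorithms for noisy parities improve only the constant in the exponent (Valiant 2015).

Kalai and Teng (2008) showed that such examples are fragile, using the smoothed analysis of Spielman and Teng (2004). If the features are *independent* and their frequencies are randomly perturbed, then interactions of order $O(\log p)$ can be found in polynomial time. See also Kalai, Samorodnitsky, and Teng (2009) and Brutzkus, Daniely, and Malach (2020). Chandrasekaran and Klivans (2025) obtained polynomial time for functions of $O(\log p)$ features under bounded-degree Markov random fields with a perturbed external field. Kalai and Teng asked what happens when an *arbitrary* distribution is perturbed by independent bit flips with random rates. To our knowledge, the best published bound for decision trees of polynomial size in that model is the distribution-free bound $p^{O(\log p)}$ of Ehrenfeucht and Haussler (1989).

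This article develops a screening procedure for a model that contains theirs and also allows hidden confounders. Under dependence, the perturbation alone does not help, because unimportant features and interactions can all appear stronger than the important ones. We remove their shared components by an orthogonalization that does not use the response. Only a bounded number of the resulting statistics can be large. The statistic of a true effect, however, is a quadratic function of a feature's frequency, and the part we subtract is only linear in that frequency. The two can cancel only on a small set of frequencies.

We obtain three main results, all for binary features with randomly perturbed frequencies.

1. Interactions of every order can be screened into a list whose size does not depend on $p$. For a fixed perturbation size, $s=O(\log p)$, and effects that are at least polynomially small, the time is $p^{O(\sqrt s)}$ (Theorem 1).
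2. When hidden confounders are allowed, our shortest list is optimal up to a factor $C^s\log(16n)$, in the parameter range given after Theorem 2.
3. In the model of Kalai and Teng, decision trees of polynomial size can be learned from a single perturbed distribution in time $p^{O(\sqrt{\log p\log\log p})}$ (Theorem 3).

We do not reach polynomial time for such trees, so the question of Kalai and Teng is answered only in part. The earlier smoothed algorithms remain faster on the special distributions that they cover.

Section 2 gives the procedure and its theoretical properties. Section 3 applies it to model selection and to decision trees. Section 4 concludes, and all proofs are in the Appendix.

## 2. THE ORTHOGONALIZED SCREENING PROCEDURE

### 2.1 Interaction Screening

We observe $X_i\in\{0,1\}^p$ and $Y_i\in\{1,\dots,K\}$ for $1\le i\le n$, where $p\ge2$. Let $Z_i\in\mathbb R^K$ be the indicator vector of $Y_i$, and let $\|\cdot\|$ be the Euclidean norm. Write $\widehat E$ for a sample mean, $\hat\pi_j=\widehat E X_j$, and
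$$\hat\chi_B(x)=\prod_{j\in B}(x_j-\hat\pi_j),\qquad B\subset\{1,\dots,p\}.$$
The procedure has a maximal order $s$, a block size $1\le r\le s$, and a threshold $0<\gamma<1$. It first constructs a residual $\widehat R_B$ for each $B$ with $1\le|B|\le r$, in one of two ways.

*Lasso residuals* ($r=1$). Treat $\hat\chi_j$ as a vector in $\mathbb R^n$. For $j=1,\dots,p$ in turn, let $\widehat R_j$ be the residual vector of the problem
$$\min_\beta\ \frac12\widehat E\Big(\hat\chi_j-\sum_{l<j}\beta_l\widehat R_l\Big)^2+\frac{\gamma^2}{2}\sum_{l<j}|\beta_l|. \tag{2.1}$$

*Gram–Schmidt residuals* (any $r$). Identify a polynomial $\sum_{|B|\le r}c_B\hat\chi_B$ with its coefficient vector $c$. Use the inner product $c^\top(\widehat\Sigma+I)c'$, where $\widehat\Sigma_{BB'}=\widehat E(\hat\chi_B\hat\chi_{B'})$. Let $\mathcal V_{jk}$ be the space of multilinear polynomials of degree at most $k$ in $x_1,\dots,x_{j-1}$, and let $\widehat\Pi_{jk}$ be the orthogonal projection onto it. Put $\widehat R_\emptyset=1$ and
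$$\widehat R_{B\cup\{j\}}=(I-\widehat\Pi_{jk})(\hat\chi_j\widehat R_B),\qquad B\subset\{1,\dots,j-1\},\quad k=|B|+1\le r. \tag{2.2}$$

With either choice, define for disjoint sets $F$ and $B$
$$\hat\omega(F,B)=\widehat E\big(Z\hat\chi_F\widehat R_B\big)\in\mathbb R^K. \tag{2.3}$$
Start from $\mathcal L_0=\{\emptyset\}$. For $m=1,\dots,\lceil s/r\rceil$, let $\mathcal L_m$ consist of all sets $F\cup B$ of size at most $s$ such that
$$F\in\mathcal L_{m-1},\qquad B\cap F=\emptyset,\qquad 1\le|B|\le r,\qquad \|\hat\omega(F,B)\|\ge\gamma .$$
The output is $\widehat{\mathcal I}=\bigcup_{m\ge1}\mathcal L_m$.

*Remark 1.* Without orthogonalization, $\hat\omega(\emptyset,\{j\})$ is the vector of covariances from which Pearson's statistic is built. Growing interactions from their subsets is the search used by Kalai and Teng (2008). Lasso residuals were used for approximate orthogonalization by Zhang and Zhang (2014). Here they are computed in sequence and against earlier residuals, so that they are nearly orthogonal to one another.

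### 2.2 Theoretical Properties

The distribution of the data depends on a vector of shifts $t=(t_1,\dots,t_p)$. We assume the following.

- (C1) (*Latent Structure*) There is an unobserved variable $U$, with values in any space, such that the features are independent given $U$ and
$$P(X_j=1\mid U)=m_j(U)+t_j\in[0,1].$$
The class probabilities given $X=x$ and $U=u$ form a vector $f(x,u)$. The law of $U$ and the functions $m_j$ and $f$ are arbitrary, but do not depend on $t$.
- (C2) (*Random Shifts*) The $t_j$ are independent, and $t_j$ has a density bounded by $1/\sigma_j$. The vector $t$ is drawn once. Given $t$, the observations are independent and identically distributed.

These conditions force $\sigma_j\le1$. We put $\sigma=\min_j\sigma_j$ and write $E_t$ for expectation given $t$.

Since $U$ may itself be a binary vector of length $p$, Condition (C1) allows any dependence before the noise is added. It does require that the noise in one feature not propagate to the other features. The response reacts to the features as observed, and $U$ may be a confounder.

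Let $\partial_jf$ be the value of $f$ at $x_j=1$ minus its value at $x_j=0$, and let $\partial_J=\prod_{j\in J}\partial_j$. The *average effect* of the interaction $J$ is
$$A_J=E_t\{\partial_Jf(X,U)\}\in\mathbb R^K .$$
It does not depend on $(t_j)_{j\in J}$. For a single feature it is the average treatment effect. In general it is the usual factorial contrast, rather than the within-class dependence used by Huang, Li, and Wang (2014). Conditional independence given a latent variable was used for causal inference by Wang and Blei (2019), and it does not identify effects (D'Amour 2019). The next theorem shows that the effects can still be screened.

**Theorem 1.** (Sure Screening of Interactions) Assume (C1) and (C2), and let $0<\delta<1$. For a sufficiently large absolute constant $C$, suppose that one of the following holds:

- lasso residuals are used and $n\ge Cs^2\gamma^{-8}\log(2p/\delta)$;
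- Gram–Schmidt residuals are used and $n\ge Cs^4(2p)^{2r}\gamma^{-2}\log(2p/\delta)$.

Then the following statements hold.

(i) For every dataset, $|\widehat{\mathcal I}|\le2(2r/\gamma^2)^{\lceil s/r\rceil}$.

(ii) There is an event $\mathcal E$ with $P(\mathcal E^c\mid t)\le\delta$ such that, for every $J$ with $1\le|J|\le s$,
$$P\big(\mathcal E,\ J\notin\widehat{\mathcal I}\ \big|\ t_l,\ l\notin J\big)\le s5^s\Big(\frac{2\gamma}{\|A_J\|\prod_{j\in J}\sigma_j^2}\Big)^{1/3}.$$

(iii) Let $0<a\le1$ and
$$\gamma\le\frac{\delta^3a^7\sigma^{5s}}{2s^3\,40^{3s}}. \tag{2.4}$$
With probability at least $1-2\delta$, the list $\widehat{\mathcal I}$ contains every $J$ with $1\le|J|\le s$ and $\|A_J\|\ge a$.

The theorem needs no sparsity, heredity, or eigenvalue condition, and none of its bounds involves $K$. The list may also contain sets whose effect is zero.

### 2.3 A Lower Bound on the List Size

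Suppose that each given interaction of order $s$ with effect at least $a$ is to be retained with probability $3/4$. Parts (i) and (ii) with $r=s$ achieve this with a list of size at most $C^sa^{-2}\sigma^{-4s}$. No amount of computation gives a much shorter list.

**Theorem 2.** (Lower Bound) Let $K=2$, and let the $t_j$ be independent and uniform on $[-\sigma/2,\sigma/2]$ with $\sigma\le1/2$. Let $0<a\le(2/3)^s/4$, and let $q$ be a positive integer with $sq\le p$ and
$$2^{11}4^sa^2\sigma^{2s}(1+q\sigma^2)^s\log(16n)\le1. \tag{2.5}$$
Consider any procedure that uses $n$ observations and always returns at most $M$ sets. Suppose that, in every model satisfying (C1), each $J$ of size $s$ with $\|A_J\|\ge a$ for all $t$ is returned with probability at least $3/4$. Then $M\ge q^s/2$.

Suppose that $\log(16n)\le C^{-s}a^{-2}\sigma^{-2s}$ and that $p\ge sq$ for the largest $q$ allowed by (2.5). Then
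$$M\ge C^{-s}a^{-2}\sigma^{-4s}/\log(16n)$$
for an absolute constant $C$. Thus the powers of $a$ and $\sigma$ in the upper bound are exact.

### 2.4 Tuning Parameter Selection

We take $\gamma$ equal to the right side of (2.4). The block size $r$ then balances the cost of orthogonalization against the cost of the search.

For fixed $s$, $a$, $\sigma$, and $\delta$, use lasso residuals. Then $n=O(\log p)$ observations suffice and the list has bounded size. The work consists of $p$ lasso fits and $O(npK)$ further operations, whatever the fixed order $s$.

For growing $s$, use Gram–Schmidt residuals with the smallest $n$ allowed by Theorem 1. The number of arithmetic operations is at most
$$K\,p^{O(r)}\,\gamma^{-O(s/r)} .$$
Suppose that $\sigma$ is fixed, $s=O(\log p)$, and $1/(a\delta)\le p^{O(1)}$. Then $1/\gamma\le p^{O(1)}$, and the choice $r=\lceil\sqrt s\rceil$ gives time $K\,p^{O(\sqrt s)}$.

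## 3. APPLICATIONS

### 3.1 Recovering the True Model

Marginal screening can fail for every value of the shifts, even when $U$ has no direct effect on $Y$. Let $U=\pm1$ be a fair sign, $m_j(U)=1/2+U/4$, and $|t_j|\le1/8$. Take $Y\in\{0,1\}$ with
$$P(Y=1\mid X,U)=1/4+X_2/2-X_1/8 .$$
Then $\mathrm{cov}(Y,X_1)=t_1^2/8\le1/512$, while $\mathrm{cov}(Y,X_l)=3/128$ for every $l\ge3$. The population chi-square statistic ranks the relevant feature $X_1$ last among all $p$ features.

In general, suppose that $f$ does not depend on $u$, and write $f(x)=\sum_J\beta_J\prod_{j\in J}x_j$. Call $J$ *maximal* if $\beta_J\ne0$ and all its strict supersets have zero coefficient. When every value of $X$ has positive probability, the smallest sufficient model $\mathcal S_T$ of Huang, Li, and Wang (2014) is the union of the maximal sets.

Compute $\widehat{\mathcal I}$ with lasso residuals. Regress $Z$ by least squares on a constant and the monomials indexed by the subsets of members of $\widehat{\mathcal I}$. Let $\widehat{\mathcal S}$ be the union of the sets $J$ with $\|\hat\beta_J\|\ge a/2$.

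**Corollary 1.** (Strong Screening Consistency) Fix $s$ and positive constants $a$, $\sigma$, and $v$. Assume (C1) and (C2), with $\sigma_j\ge\sigma$ and $v\le m_j(U)+t_j\le1-v$. Suppose that $f$ does not depend on $u$, has degree at most $s$, and satisfies $\|\beta_J\|\ge a$ for every maximal $J$. If $\log p=o(n)$, there is a sequence $\gamma_n\to0$ for which $P(\widehat{\mathcal S}=\mathcal S_T)\to1$, uniformly over such models.

### 3.2 Learning Decision Trees

We now take the model proposed in the concluding section of Kalai and Teng (2008). Fix $0<c\le1/2$, and let $U$ have an arbitrary distribution on $\{0,1\}^p$. Draw $2p$ rates $\zeta=(\zeta_{j0},\zeta_{j1})_{j\le p}$ once, independently and uniformly from $[0,c]$. To generate $X$, flip each $U_j$ independently with probability $\zeta_{jU_j}$. Then
$$P(X_j=1\mid U)=(1-\zeta_{j0}-\zeta_{j1})U_j+\zeta_{j0}.$$
Given the sums $\zeta_{j0}+\zeta_{j1}$, Conditions (C1) and (C2) hold with
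$$t_j=\zeta_{j0},\qquad \sigma_j=c-|\zeta_{j0}+\zeta_{j1}-c|. \tag{3.1}$$

**Theorem 3.** (Decision Trees) In this model, let $Y\in\{0,1\}$ satisfy $P(Y=1\mid X,U)=f(X)$, where $f$ is computed by a decision tree with at most $L$ leaves. Let $0<\varepsilon,\delta<1$ and $k=\lceil\log\{3L/(\varepsilon\delta)\}\rceil$. For each $1\le r\le k$, there is an algorithm that uses observations from the single perturbed distribution and runs in time
$$p^{O(r)}\,k^{O(k^2/r)} .$$
With probability at least $1-\delta$ over $\zeta$ and the sample, it returns $\hat f$ with $E_\zeta\{\hat f(X)-f(X)\}^2\le\varepsilon$. The implied constants depend only on $c$.

When $L/(\varepsilon\delta)\le p^{O(1)}$, taking $r$ of order $\min\{k,\sqrt{\log p\log\log p}\}$ gives time $p^{O(\sqrt{\log p\log\log p})}$. When $k^2\log k=O(\log p)$, taking $r=1$ gives polynomial time. If $Y=f(X)$, rounding $\hat f$ gives a classifier with error at most $4\varepsilon$.

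## 4. CONCLUDING REMARKS

Two problems remain. The first is whether interactions of order $\log p$ can be screened in polynomial time. It is tempting to orthogonalize only against interactions that have survived so far. Those interactions depend on the shifts through the response, so the subtracted term would no longer be linear in $t_j$, and our proof would fail. The second problem is practical. Our constants are conservative, we do not claim that the factor $\gamma^{-8}$ is necessary, and we have not studied the procedure numerically.

## APPENDIX A: PROOF OF THEOREM 1

The proof has seven steps. Step 1 bounds the list size. Steps 2 and 3 show that the population statistics of a true effect are rarely small. Steps 4 to 6 control the sampling error, and Step 7 combines the results.

*Step 1.* Consider Gram–Schmidt residuals, and write $\|c\|_{\widehat\Sigma}^2=c^\top(\widehat\Sigma+I)c$. We claim that, for $0\le k\le r$ and all real $c_B$,
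$$\Big\|\sum_{|B|=k}c_B\widehat R_B\Big\|_{\widehat\Sigma}^2\le2\sum_{|B|=k}c_B^2. \tag{A.1}$$
For $k=0$ this is an equality. For $k\ge1$, group the sets by their largest element. The sum becomes
$$\sum_j(I-\widehat\Pi_{jk})(\hat\chi_jP_j),\qquad P_j=\sum_{B\subset\{1,\dots,j-1\},\,|B|=k-1}c_{B\cup\{j\}}\widehat R_B .$$
The $j$th term lies in $\mathcal V_{j+1,k}$ and is orthogonal to $\mathcal V_{jk}$, so the terms are mutually orthogonal. Multiplying $P_j$ by $\hat\chi_j$ only relabels its coefficients, and does not increase its absolute value at any point. The squared norm of the sum is therefore at most $\sum_j\|P_j\|_{\widehat\Sigma}^2$, and (A.1) follows by induction.

For any scalar variable $y$, apply (A.1) with $c_B=\widehat E(y\widehat R_B)$. The Cauchy–Schwarz inequality gives $\sum_{|B|=k}c_B^2\le2\widehat Ey^2$. Summing over the $K$ coordinates of $Z\hat\chi_F$ yields $\sum_{|B|=k}\|\hat\omega(F,B)\|^2\le2$. Hence each $F$ has at most $2r/\gamma^2$ extensions.

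For lasso residuals, comparison with $\beta=0$ in (2.1) gives $\widehat E\widehat R_j^2\le1/4$. The optimality conditions give $|\widehat E(\widehat R_j\widehat R_l)|\le\gamma^2/2$ for $j\ne l$. Suppose that $F$ has $M$ extensions $j$, and let $e_j$ be the unit vector in the direction of $\hat\omega(F,\{j\})$. Then
$$M\gamma\le\widehat E\Big(\hat\chi_FZ^\top\sum_je_j\widehat R_j\Big)\le\big(M/4+M^2\gamma^2/2\big)^{1/2},$$
so $M\le1/(2\gamma^2)$. In both cases $|\mathcal L_m|\le(2r/\gamma^2)^m$, which proves (i).

*Step 2.* Let $\pi_j=E_tX_j$ and $\chi_B(x)=\prod_{j\in B}(x_j-\pi_j)$. Let $G(x,u)$ be bounded and vector valued, and let $H(x)$ and $g(x)$ be scalar functions that do not involve $x_j$. Suppose that none of the three depends on $t_j$. We claim that
$$E_t\{G(\chi_jH-g)\}=-t_j^2\,E_t(H\,\partial_jG)+(\text{an affine function of }t_j), \tag{A.2}$$
where $E_t(H\partial_jG)$ does not depend on $t_j$.

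To see this, write $G=G_0+x_j\partial_jG$, $m=m_j(U)$, and $\bar m=Em_j(U)$. Given $U$ and the other features,

- the mean of $G$ is $G_0+(m+t_j)\partial_jG$;
- the mean of $G\chi_j$ is $(m-\bar m)G_0+(m+t_j)(1-\bar m-t_j)\partial_jG$.

The joint law of $U$ and the other features does not depend on $t_j$. This proves (A.2).

Next, the density bound in (C2) gives, for every complex $z$,
$$E|t_j-z|^{-2/3}\le\frac2{\sigma_j}\int_0^{\sigma_j/2}x^{-2/3}dx\le5\sigma_j^{-2/3}.$$
Let $Q$ be a vector polynomial of degree one or two with leading coefficient $b$. Project $Q$ onto the direction of $b$, factor the result, and apply the Cauchy–Schwarz inequality. Since $\sigma_j\le1$, we obtain
$$E\|Q(t_j)\|^{-1/3}\le5\sigma_j^{-2/3}\|b\|^{-1/3}. \tag{A.3}$$
When $b=0$, the right side is read as infinity. Negative moments were used in this way for multilinear polynomials by Kalai and Teng (2008).

*Step 3.* Define population residuals $R_B$ by (2.2), with $\chi_B$ and $\Sigma_{BB'}=E_t(\chi_B\chi_{B'})$ in place of their sample versions. Put $\omega(F,B)=E_t(f\chi_FR_B)$.

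Let $j=\max B$ and $B'=B\setminus\{j\}$. Then
$$R_B=\chi_jR_{B'}-g, \tag{A.4}$$
where $R_{B'}$ and $g$ are polynomials in $x_1,\dots,x_{j-1}$ that depend on $t$ only through $t_1,\dots,t_{j-1}$. For $R_{B'}$ this follows by induction. The projection $g$ is determined by the inner product on $\mathcal V_{j,|B|}$, which involves only $t_1,\dots,t_{j-1}$, and by the inner products of $\chi_jR_{B'}$ with the elements $h$ of that space. The coefficient vectors of $\chi_jR_{B'}$ and $h$ have disjoint supports. Their inner product is therefore
$$E_t(\chi_jR_{B'}h)=E_t[\{m_j(U)-\bar m\}R_{B'}h],$$
which also involves only $t_1,\dots,t_{j-1}$.

Now let $F$ and $B$ be disjoint subsets of $J$. We remove the elements of $J$ one at a time.

- By (A.2) and (A.4), $\omega(F,B)$ is quadratic in $t_j$ with leading coefficient $-E_t(\partial_jf\,\chi_FR_{B'})$. Repeating this for the elements of $B$ in decreasing order leads to $\pm E_t(\partial_Bf\,\chi_F)$.
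- Applying (A.2) with $g=0$ to each element of $F$ leads to $\pm A_{F\cup B}$.
- For $l\notin J'$, the vector $A_{J'}$ is affine in $t_l$ with slope $A_{J'\cup\{l\}}$. The remaining elements of $J$ therefore lead to $\pm A_J$.

Each leading coefficient is free of the shifts already used. Integrating in this order and applying (A.3) each time gives
$$E\big\{\|\omega(F,B)\|^{-1/3}\ \big|\ t_l,\ l\notin J\big\}\le5^s\Big(\|A_J\|\prod_{j\in J}\sigma_j^2\Big)^{-1/3}. \tag{A.5}$$

*Step 4.* Let $\eta$ be the largest of the quantities
$$\|\widehat E(Z\hat\chi_F\hat\chi_B)-E_t(Z\chi_F\chi_B)\|,\qquad|\widehat E(\hat\chi_F\hat\chi_B)-E_t(\chi_F\chi_B)|,$$
over all sets $F$ and $B$ of size at most $s$, not necessarily disjoint.

By the bounded differences inequality, an average of $n$ independent vectors of norm at most one deviates from its mean by more than $n^{-1/2}+x$ with probability at most $e^{-nx^2/2}$. There are at most $(2p)^{2s}$ pairs $(F,B)$. Replacing $\pi$ by $\hat\pi$ changes each product by at most $2s\max_j|\hat\pi_j-\pi_j|$. Hence, given $t$, with probability at least $1-\delta/2$,
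$$\eta\le C_0s\{\log(2p/\delta)/n\}^{1/2} \tag{A.6}$$
for an absolute constant $C_0$.

*Step 5.* Consider Gram–Schmidt residuals. Regard $\widehat R_B$ and $R_B$ as coefficient vectors in $\mathbb R^D$, where $D\le(2p)^r$. Multiplication by $\hat\chi_j$ and by $\chi_j$ then become the same map $S_j$. Also, $\widehat\Sigma-\Sigma$ has operator norm at most $D\eta$. With $j$ and $B'$ as in (A.4), and with subscripts on the projections omitted,
$$\widehat R_B-R_B=(I-\Pi)S_j(\widehat R_{B'}-R_{B'})+h,\qquad h=(\Pi-\widehat\Pi)S_j\widehat R_{B'}=\Pi\widehat R_B .$$
The vector $\widehat R_B$ is orthogonal to $h$ in the sample inner product, and $\|\widehat R_B\|\le\sqrt2$ by (A.1). Thus
$$\|h\|_\Sigma^2=\widehat R_B^\top(\Sigma+I)h=\widehat R_B^\top(\Sigma-\widehat\Sigma)h\le\sqrt2D\eta\|h\|_\Sigma .$$
The map $(I-\Pi)S_j$ does not increase $\|\cdot\|_\Sigma$, so induction gives $\|\widehat R_B-R_B\|_\Sigma\le\sqrt2\,rD\eta$. The coefficients of $\widehat R_B$ have absolute sum at most $\sqrt{2D}$. It follows that
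$$\|\hat\omega(F,B)-\omega(F,B)\|\le\sqrt{2D}\,\eta+\sqrt2\,rD\eta\le3rD\eta .$$
Let $\mathcal E$ be the event (A.6). For the assumed sample size, this error is at most $\gamma$ on $\mathcal E$.

*Step 6.* Consider lasso residuals, and fix $j$. Let $\mathcal G_j$ be generated by all the $U_i$, and by the shifts and feature columns other than the $j$th. By (C1) and (C2), $t_j$ is independent of $\mathcal G_j$.

Let $u$ be the centered version of the vector $(m_j(U_i))_{i\le n}$, and put $\xi_i=X_{ij}-m_j(U_i)-t_j$. Let $g=\hat\chi_j-\widehat R_j$ be the fitted vector in (2.1). Let $g^\circ$ be the fitted vector when $\hat\chi_j$ is replaced by $u$. Fitted lasso vectors are unique, and $g^\circ$ is $\mathcal G_j$-measurable. Comparison with $\beta=0$ shows that $\widehat E(g^\circ)^2\le1$ and that both coefficient vectors have absolute sum at most $1/(4\gamma^2)$.

Add the optimality conditions of the two problems, and recall that each $\widehat R_l$ has sample mean zero. This gives
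$$\widehat E(g-g^\circ)^2\le\widehat E\{(\hat\chi_j-u)(g-g^\circ)\}\le\frac1{2\gamma^2}\max_{l<j}|\widehat E(\xi\widehat R_l)| .$$
Given $\mathcal G_j$ and $t_j$, Hoeffding's inequality yields $P\{|\widehat E(\xi\widehat R_l)|>x\}\le2e^{-8nx^2}$. Take $x=\gamma^4/32$. Then, with probability at least $1-\delta/4$, we have $\widehat E(g-g^\circ)^2\le\gamma^2/64$ for all $j$.

For $j\notin F$, the conditional mean of $\widehat E(Z\hat\chi_Fg^\circ)$ given $\mathcal G_j$ and $t_j$ has the form $b_0+b_1t_j$, with $b_0$ and $b_1$ measurable with respect to $\mathcal G_j$. Since $\widehat E(g^\circ)^2\le1$, the deviation bound of Step 4 applies to this weighted average. With probability at least $1-\delta/4$, the deviation is at most $\gamma/4$ for all $j$ and all $F$ with $|F|\le s$.

Let $\mathcal E$ be the intersection of these two events with (A.6). On $\mathcal E$, the statistic $\hat\omega(F,\{j\})$ is within $\gamma$ of
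$$\omega^\circ(F,\{j\})=E_t(f\chi_F\chi_j)-b_0-b_1t_j .$$
Given $\mathcal G_j$, this is quadratic in $t_j$ with leading coefficient $-E_t(\partial_jf\,\chi_F)$. Apply (A.3) conditionally on $\mathcal G_j$, and continue as in Step 3. This shows that (A.5) also holds for $\omega^\circ$.

*Step 7.* Split $J$ into at most $\lceil s/r\rceil$ blocks $B_1,B_2,\dots$ of size at most $r$, and put $F_m=\bigcup_{l<m}B_l$. If $J\notin\widehat{\mathcal I}$, then $\|\hat\omega(F_m,B_m)\|<\gamma$ for some $m$. On $\mathcal E$, the corresponding $\omega$ or $\omega^\circ$ has norm less than $2\gamma$. Markov's inequality, (A.5), and a union bound over $m$ prove (ii).

For (iii), put $\theta_j=m_j(U)+t_j$. Parseval's identity for the product law of $X$ given $U$ gives
$$\sum_J\|E_t(\partial_Jf\mid U)\|^2\prod_{j\in J}\theta_j(1-\theta_j)=E_t(\|f\|^2\mid U)\le1. \tag{A.7}$$
Given $U$, the variable $\min(\theta_j,1-\theta_j)$ has density at most $2/\sigma$. Its mean is thus at least $\sigma/4$, and the mean of $\theta_j(1-\theta_j)$ is at least $\sigma/8$.

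The first factor in each term of (A.7) is free of $(t_j)_{j\in J}$. Averaging and using Jensen's inequality therefore gives $\sum_J(\sigma/8)^{|J|}E\|A_J\|^2\le1$. So the expected number of sets with $|J|\le s$ and $\|A_J\|\ge a$ is at most $(8/\sigma)^sa^{-2}$. By (ii), the probability of missing any of them is at most
$$\delta+s\,40^s\{2\gamma/(a^7\sigma^{5s})\}^{1/3}\le2\delta .$$
This proves (iii). ∎

## APPENDIX B: PROOF OF THEOREM 2

*Step 1.* Choose $s$ disjoint groups of $q$ features. Let $\mathcal B$ be the family of sets with at most one element in each group and no other elements. Let $U_1,\dots,U_p$ be independent fair signs, and put $m_l(U)=1/2+U_l/4$.

For $B\in\mathcal B$, draw $\beta_B$ uniformly from $[-\rho_B,\rho_B]$, where $\rho_B=2^{s+3}a\sigma^{s+|B|}$. These draws are independent of one another and of $t$. Put $S=\sum_{B\in\mathcal B}\beta_B\prod_{l\in B}U_l$, and let $[S]$ be $S$ truncated to $[-1/4,1/4]$. For each of the $q^s$ sets $J\in\mathcal B$ of size $s$, define a model by
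$$P(Y=1\mid X,U)=\frac12+[S]+a\prod_{l\in J}\Big(X_l-\frac12-U_l\Big).$$
The bound on $a$ makes this a probability. The model satisfies (C1), and $\|A_J\|=\sqrt2a$.

*Step 2.* Given $X$, the $U_l$ are independent with means $W_l=(X_l-\pi_l)/(1-4t_l^2)$, where $\pi_l=1/2+t_l$. Hence
$$E_t(X_l-1/2-U_l\mid X)=t_l-4t_l^2W_l .$$
Without truncation, the observable regression function would be
$$\frac12+\sum_{B\in\mathcal B}(\beta_B+\Delta_B)\prod_{l\in B}W_l, \tag{B.1}$$
where $|\Delta_B|\le a\sigma^{s+|B|}$ for $B\subset J$, and $\Delta_B=0$ otherwise.

Let $V=\sum_B\rho_B^2=4^{s+3}a^2\sigma^{2s}(1+q\sigma^2)^s$. By (2.5), $V\le1/\{32\log(16n)\}$. Hoeffding's inequality for the $\beta_B$ gives
$$E|S-[S]|\le2\int_{1/4}^\infty e^{-x^2/(2V)}dx\le8Ve^{-1/(32V)}\le\frac1{64n}.$$
Replacing the regression function by (B.1), truncated to $[0,1]$, therefore changes the law of the sample, averaged over $\beta$ and $t$, by at most $1/64$ in total variation.

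*Step 3.* Given $t$, the laws of $\beta+\Delta$ and $\beta$ differ in total variation by at most $\sum_{B\subset J}|\Delta_B|/(2\rho_B)\le1/16$. Replacing $\beta+\Delta$ by $\beta$ yields a law $Q$ of the sample that does not depend on $J$. Under $Q$, each of the $q^s$ sets is returned with probability at least $3/4-1/64-1/16>1/2$. Hence $M\ge q^s/2$. ∎

## APPENDIX C: PROOF OF COROLLARY 1

We may assume $a\le1$ when applying Theorem 1. Fix $\delta$, and choose $\gamma$ by (2.4). For a maximal set $J$ we have $A_J=\beta_J$. So, for large $n$, the regressors span $f$ with probability at least $1-2\delta$. By Theorem 1(i), their number is at most a constant $N$.

Let $P=\sum_Jc_J\prod_{j\in J}x_j$ be any combination of at most $N$ monomials of degree at most $s$. Choose $J$ to maximize $(2N)^{|J|}|c_J|$. Then $|\partial_JP-c_J|\le|c_J|/2$ everywhere, and Parseval's identity given $U$ yields
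$$E_tP^2\ge\{v(1-v)\}^sc_J^2/4\ge\{v(1-v)\}^s(2N)^{-2s}\max_Bc_B^2/4 .$$
The population Gram matrices of all possible sets of regressors thus have eigenvalues bounded away from zero.

As in Step 4 of Appendix A, all the required sample moments converge uniformly when $\log p=o(n)$. Therefore $\max_J\|\hat\beta_J-\beta_J\|=o_p(1)$ on the event that the regressors span $f$. This gives $\limsup P(\widehat{\mathcal S}\ne\mathcal S_T)\le2\delta$, uniformly over the models. Letting $\delta$ tend to zero slowly enough gives the sequence $\gamma_n$. ∎

## APPENDIX D: PROOF OF THEOREM 3

All constants in this appendix depend only on $c$. If every rate equals $1/2$, then $X$ is uniform, whatever the law of $U$. The following lemma transfers a signal from that point to random rates in $[0,c]$.

**Lemma 1.** There are constants $C_1$ and $\ell_0$ such that the following holds for integers $\ell\ge\ell_0$. Let
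$$A(\zeta)=\sum_{i\le L}y_iP_\zeta(X\in\mathcal C_i),$$
where the $\mathcal C_i$ are subcubes, $|y_i|\le1$, and $L\le e^\ell$. If $|A(1/2,\dots,1/2)|\ge e^{-\ell}$, then $P\{|A(\zeta)|\le\ell^{-C_1\ell}\}\le e^{-\ell}$.

*Proof. Step 1.* Let $V_i$ be the set of coordinates fixed by $\mathcal C_i$. Then $P_\zeta(X\in\mathcal C_i)=E_U\prod_{j\in V_i}q_j$, where each $q_j$ is $\zeta_{jU_j}$ or $1-\zeta_{jU_j}$. Delete the terms with $|V_i|>\ell^2$, and call the remaining polynomial $\widetilde A$. For large $\ell$,
$$E|A-\widetilde A|\le e^\ell(1-c/2)^{\ell^2},\qquad|\widetilde A(1/2,\dots,1/2)|\ge e^{-2\ell}. \tag{D.1}$$

Put $\lambda=5\ell^2$ and $\theta=c/(2\lambda^2\ell^2)$, and divide $[0,c]$ into intervals of length $2\theta$. Write $\zeta=\zeta^0+\theta u$, where $\zeta^0$ is the vector of midpoints. Then $u$ is uniform on $[-1,1]^{2p}$ and independent of $\zeta^0$. Expand $\widetilde A(\zeta^0+\theta u)=\sum_\alpha d_\alpha u^\alpha$ over subsets $\alpha$ of the $2p$ rates. The product form of the terms gives
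$$\sum_\alpha|d_\alpha|\lambda^{2|\alpha|}\le L(1+\theta\lambda^2)^{\ell^2}\le e^{\ell+1}. \tag{D.2}$$

*Step 2.* We bound $S=\sum_\alpha|d_\alpha|$ from below. Let $\rho=1/(1-c)\le2$ and
$$\varphi(w)=\widetilde A\{1/2+w(\zeta^0-1/2)\},\qquad w\in\mathbb C .$$
For $|w|\le\rho$, each factor $q_j$ has modulus at most $1/2+\rho(1/2-\zeta^0_{jU_j})$. Given $U$, these bounds are independent with mean one. Hence $E\max_{|w|\le\rho}|\varphi(w)|\le L$. Except with probability $e^{-2\ell}$, this maximum is at most $e^{3\ell}$. Fix such a $\zeta^0$.

For $|w-1|\le\theta$ we have $|\varphi(w)|\le S$. The map $z\mapsto(1+\rho z)/(1+z/\rho)$ sends the unit disc onto $\{|w|\le\rho\}$. It sends $-1/\rho$ to $0$, and it sends $\{|z|\le\theta/3\}$ into $\{|w-1|\le\theta\}$. Hadamard's three-circles theorem gives
$$e^{-2\ell}\le|\varphi(0)|\le S^\kappa e^{3\ell(1-\kappa)},\qquad\kappa=\frac{\log\rho}{\log(3/\theta)} .$$
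Since $1/\kappa=O(\log\ell)$, it follows that $S\ge\ell^{-O(\ell)}$.

*Step 3.* Let $n_\alpha$ be the number of retained terms $i$ whose set of rates $\{\zeta_{j0},\zeta_{j1}:j\in V_i\}$ contains $\alpha$. Then $d_\alpha=0$ if $n_\alpha=0$. Each retained term has at most $2\ell^2$ rates, so
$$\sum_{\beta\supseteq\alpha}n_\beta\lambda^{-|\beta\setminus\alpha|}\le n_\alpha(1+1/\lambda)^{2\ell^2}\le\tfrac32n_\alpha. \tag{D.3}$$
Among sets with $n_\alpha\ge1$, choose $\alpha$ to maximize $|d_\alpha|\lambda^{|\alpha|}/n_\alpha$, and call the maximum $H$.

Applying (D.3) to the empty set gives $S\le\frac32LH$, so $H\ge\ell^{-O(\ell)}$. Since $H\le|d_\alpha|\lambda^{|\alpha|}$, inequality (D.2) gives
$$\lambda^{|\alpha|}\le e^{\ell+1}/H,\qquad|d_\alpha|\ge H^2e^{-\ell-1}.$$
Applying (D.3) to the maximizer gives $\sum_{\beta\supsetneq\alpha}|d_\beta|\le|d_\alpha|/2$. Thus the mixed derivative of $\widetilde A$ in the coordinates $\alpha$ of $u$ has modulus at least $|d_\alpha|/2$ on the whole cube.

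If $u_1$ is uniform on $[-1,1]$, then $E|x+yu_1|^{-1/2}\le2|y|^{-1/2}$. Integrating over the coordinates in $\alpha$ one at a time gives
$$E_u|\widetilde A|^{-1/2}\le2^{|\alpha|}(|d_\alpha|/2)^{-1/2}\le\ell^{O(\ell)} .$$
For $C_1$ large enough, Markov's inequality gives $P_u(|\widetilde A|\le2\ell^{-C_1\ell})\le e^{-2\ell}$. For $\ell_0$ large enough, (D.1) gives $P(|A-\widetilde A|>\ell^{-C_1\ell})\le e^{-2\ell}$. The three exceptional probabilities sum to at most $3e^{-2\ell}\le e^{-\ell}$. ∎

We now prove the theorem in three steps.

*Step 1.* We construct a sparse approximation to $f$. Write $\psi_J=\prod_{j\in J}(2x_j-1)$ and $f=\sum_Jb_J\psi_J$. The indicator of a leaf of depth $d$ is a product of $d$ factors $(1\pm\psi_j)/2$. Hence $\sum_J|b_J|\le L$.

The degree-$m$ part of this indicator is the coefficient of $w^m$ in $\prod_j(1\pm w\psi_j)/2$. Its square is at most the average of $\prod_j(1\pm\psi_j\,\mathrm{Re}\,w)/2$ over $|w|=1$. After averaging over $\zeta$, the features are independent given $U$, and each takes either value with probability at most $1-c/2$. So the degree-$m$ part has mean square at most $(1-c/2)^d$, and it vanishes if $m>d$. The part $f_{>s}$ of $f$ of degree above $s$ therefore satisfies
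$$(Ef_{>s}^2)^{1/2}\le L\sum_{m>s}(1-c/2)^{m/2}.$$
Choose $s\ge k$ with $s=O(k)$ such that $Ef_{>s}^2\le\varepsilon\delta/64$. Then $E_\zeta f_{>s}^2\le\varepsilon/16$ except with probability $\delta/4$.

Since $\sum_{m\le s}\binom dm\le3^s(4/3)^d\le3^s2^{d/2}$, we also have $\sum_{|J|\le s}|b_J|^{1/2}\le3^sL$. Put
$$\tau=\frac{\varepsilon}{16\cdot9^sL^2},\qquad\mathcal H=\{J:|J|\le s,\ |b_J|\ge\tau\}.$$
Then $|\mathcal H|\le L/\tau$. The other coefficients of degree at most $s$ have absolute sum at most $\sqrt\varepsilon/4$. Hence, outside the same exceptional event,
$$E_\zeta\Big(f-\sum_{J\in\mathcal H}b_J\psi_J\Big)^2\le\varepsilon/4. \tag{D.4}$$

*Step 2.* We show that screening finds $\mathcal H$. For a nonempty $J\in\mathcal H$, the function $\partial_Jf$ is a combination of at most $L$ subcube indicators, with coefficients in $[-1,1]$. Its mean under the uniform law is $2^{|J|}b_J$. Choose an integer $\ell=O(k)$ with $\ell\ge\ell_0$ and $e^\ell\ge8L/(\tau\delta)$. By Lemma 1, $\|A_J\|\ge\ell^{-C_1\ell}$ except with probability $e^{-\ell}$.

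The $\sigma_j$ in (3.1) are independent with density $2x/c^2$ on $[0,c]$, so $E\sigma_j^{-2/3}=1.5c^{-2/3}$. Apply Theorem 1(ii) with Gram–Schmidt residuals and with $\delta/4$ in place of $\delta$, conditionally on the sums $\zeta_{j0}+\zeta_{j1}$. Averaging gives
$$P\big(\mathcal E,\ J\notin\widehat{\mathcal I},\ \|A_J\|\ge\ell^{-C_1\ell}\big)\le s(7.5c^{-2/3})^s(2\gamma\ell^{C_1\ell})^{1/3}.$$
This is at most $e^{-\ell}$ for a suitable $\gamma=k^{-O(k)}$. Therefore $\mathcal H\subset\widehat{\mathcal I}\cup\{\emptyset\}$, except with probability $\delta/4+2|\mathcal H|e^{-\ell}\le\delta/2$.

*Step 3.* Minimize $\widehat E(Y-\sum_Jb_J'\psi_J)^2$, to within $\varepsilon/4$, over coefficients supported on $\widehat{\mathcal I}\cup\{\emptyset\}$ with $\sum_J|b'_J|\le L$. Call the result $\hat f$.

Suppose that $n\ge CL^4\varepsilon^{-2}s\log(2p/\delta)$. Apply Hoeffding's inequality to the means of $Y\psi_J$ and $\psi_J$ for $|J|\le2s$. Except with probability $\delta/4$, the sample and population losses then differ by at most $\varepsilon/8$ for all polynomials of degree at most $s$ whose coefficients have absolute sum at most $L$. Together with (D.4), this gives $E_\zeta(\hat f-f)^2\le3\varepsilon/4$. The total failure probability is at most $\delta$.

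The required sample size is $p^{O(r)}k^{O(k)}$. By Theorem 1(i), the list has size $k^{O(k^2/r)}$. The screening and the final convex program take time polynomial in these two quantities. ∎
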